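# Three Steps Suffice for Diffusion Models After Re-Embedding the Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the manifold hypothesis, the number of steps a diffusion model needs is bounded in terms of the intrinsic dimension $d$, so extra ambient coordinates are essentially free. We ask whether they can help. We construct a random smooth feature map that depends on neither the data nor the manifold. Once these features are appended to the data, the unmodified DDPM sampler reproduces the original distribution in **three steps**, to any fixed accuracy in Kullback–Leibler (KL) divergence. The guarantee tolerates inverse-polynomial $L^2$ score error. We then determine how much an embedding can achieve. With integrated squared score error $\mathcal E$, the best embedding and sampler need $1+\mathcal Ed$ score queries, up to a logarithmic factor. In the original coordinates the optimal rate is $\sqrt d+\mathcal Ed$. Its first term can therefore be removed by re-embedding, and its second cannot.

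## 1 Introduction

Diffusion models (Ho et al., 2020) generate samples by repeatedly evaluating a learned denoiser, and the number of evaluations is their main cost. For general data in $\mathbb R^D$, Benton et al. (2024) bounded this number by $\tilde O(D)$. Li and Yan (2024) showed that DDPM adapts to the intrinsic dimension $d$. Potaptchik, Azangulov and Deligiannidis (2024), and independently Huang et al. (2024), obtained $\tilde O(d)$.

The optimal rate over all samplers is now known. Xun and Price (2026) proved that $\tilde\Omega(\sqrt d)$ queries are needed at any inverse-polynomial score accuracy. Wang and Zhang (2026) and Chen et al. (2026) showed that $\tilde\Theta(\sqrt d+\mathcal Ed)$ is the answer at fixed output accuracy, and the upper bound of the latter holds in the intrinsic dimension. Kou and Wang (2026) showed that parallel samplers need $\tilde\Omega(d^{1/3})$ rounds.

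All of these results take the embedding of the data as given. Yet replacing each data point $x$ by $(x,\Psi(x))$, with $\Psi$ smooth, leaves $d$ unchanged, and the new coordinates can be discarded after sampling. The theorem of Potaptchik et al. says that this does little harm. Their example of Hilbert curves shows that folding a manifold too much can make sampling harder. We ask the opposite question: *can a folding chosen without looking at the data make sampling easier?*

### Our Contribution

Theorem 1 gives a folding after which DDPM needs three steps. It adds $d$ coordinates plus logarithmically many, and the geometric complexity of the new manifold stays polylogarithmic. Theorem 2 gives another folding for which $\tilde O(1+\mathcal Ed)$ queries, made in one parallel round, suffice. Theorem 3 shows that $\Omega(\mathcal Ed)$ queries are needed on every manifold and under every embedding.

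Like the results above, ours count evaluations of an accurate denoiser. We make no claim about the cost of representing or learning it, and our features are random tables of exponential size.

Section 2 fixes the setting and Section 3 describes the embedding. The results are stated in Section 4, and Theorem 1 is proved in Section 5.

**Related work:** Latent spaces and auxiliary variables are widely used in diffusion models (Rombach et al., 2022; Dockhorn et al., 2022). We know of no earlier guarantee of the present kind for them. Dividing weights by random variables and recovering the largest from a linear sketch is *precision sampling* (Andoni et al., 2011; Jayaram and Woodruff, 2018). Our task is to make DDPM perform it on its own. The codebook of Theorem 2 is inspired by the Poisson functional representation (Li and El Gamal, 2018). Theorem 3 borrows dyadic codebook sizes and a likelihood cutoff from Wang and Zhang (2026) and Chen et al. (2026). Its new ingredient is a mutual information bound that does not depend on the embedding.

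## 2 Preliminaries

### 2.1 Diffusion Models

We index noise by its variance. For a law $\nu$, let $\nu_t=\nu*\mathcal N(0,tI)$, identified with its density. The denoiser is
$$m_t(y)=\mathbb E[X\mid X+\sqrt tZ=y]=y+t\nabla\log\nu_t(y),\qquad X\sim\nu .$$
Throughout, $Z$ denotes a standard Gaussian vector and $\phi_t$ the density of $\mathcal N(0,tI)$. Given an estimate $\hat m$ and levels $t_0>\dots>t_K=\delta$, DDPM starts from $Y_0\sim\mathcal N(0,(1+t_0)I)$ and iterates
$$Y_{i+1}=\hat m_{t_i}(Y_i)+\frac{t_{i+1}}{t_i}\big(Y_i-\hat m_{t_i}(Y_i)\big)+\sqrt{t_{i+1}\Big(1-\frac{t_{i+1}}{t_i}\Big)}\,Z_i. \tag{1}$$
This is the scheme of Potaptchik et al., with the state at Ornstein–Uhlenbeck time $\frac12\log(1+t)$ multiplied by $\sqrt{1+t}$.

Let $e(t)=\mathbb E_{\nu_t}\|\hat m_t-m_t\|^2$ and $\gamma_i=\frac12\log\frac{1+t_i}{1+t_{i+1}}$. In these coordinates their score error and its continuous-time version are
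$$\varepsilon_{score}^2=\sum_{i<K}\gamma_i\frac{1+t_i}{t_i^2}e(t_i)\qquad\text{and}\qquad\int_0^\infty \frac{e(t)}{2t^2}\,dt .$$
We call the second quantity the *integrated error*. It is invariant under rescaling. A general *sampler* is a randomized algorithm that queries $\hat m_t(y)$ at adaptively chosen pairs $(t,y)$.

### 2.2 Assumptions and Notation

We use the assumptions of Potaptchik et al., with the smoothness scale expressed through the reach.

**Definition.** A law $\mu$ is *$(d,C)$-regular* if it has a density $p_0$ on a compact $d$-dimensional $C^2$ manifold $M\subset\mathbb R^D$ without boundary, where $0\in M$, $\operatorname{diam}M\le1$, and
$$\operatorname{reach}M\ge e^{-C},\qquad \operatorname{Vol}M\le e^{dC},\qquad e^{-dC}\le p_0\le e^{dC}.$$

The goal is to sample $\mu_\delta$ for a given $\delta\in(0,1)$. A *lift* is a map $\Phi(x)=(x,\Psi(x))$ with $\Psi:\mathbb R^D\to\mathbb R^k$ smooth. The sampler receives an estimate of the denoiser of $\nu=\Phi_\#\mu$. We write $\hat\mu$ for the law of its output in $\mathbb R^D$, conditionally on $\Phi$. For DDPM, the output is the first $D$ coordinates of $Y_K$.

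Set $L=C+\log(2D/\delta)$. Constants $c_\varepsilon$ depend only on the tolerance $\varepsilon$. Let $P$ be the least integer above $\max\{D,e^C,1/\delta,P_0\}$, where $P_0$ is sufficiently large in terms of $\varepsilon$. Then $\log P\le c_\varepsilon L$.

## 3 Embedding Scheme

We first design random features for each data point, and then fold the manifold so that a deterministic function of the point imitates them.

Cut $\mathbb R^D$ into cubes of side $P^{-11}$ by a uniformly shifted grid. The index $a(x)$ of the cube containing $x$ is its *label*. Let $w_a$ be the $\mu$-mass of cube $a$.

**Lemma 1.** *Let $\mu$ be $(d,C)$-regular and $h\le P^{-3}$. In a uniformly shifted grid of side $h$, the expected number of cubes meeting $M$ is at most $8(P^3/h)^d$, and each has mass at most $(P^2h)^d$.*

So with probability at least $1-8/P$, at most $N:=P^{15d}$ labels occur on $M$.

An *encoder* is a random family of laws $\kappa_a$ on $\mathbb R^k$, independent of the shift. Its *ideal law* $\nu^\circ$ is the law of $(X,\psi)$ with $X\sim\mu$ and $\psi\sim\kappa_{a(X)}$. We write $m^\circ$ for its denoiser. The next two lemmas let us work with $\nu^\circ$ in place of $\nu$.

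**Lemma 2.** *Let $k\le P^2$ and $\eta=P^{-c}$ for an integer $c\ge12$. Suppose $\mathbb E\int\|\psi\|^2d\kappa_a\le1/\eta$ for all $a$. There is a random lift such that, for every $(d,C)$-regular $\mu$,*
$$\mathbb E\,\mathsf{TV}(\nu_1,\nu_1^\circ)\le5\eta .$$
*After shifting and rescaling, $\nu$ is $(d,C')$-regular with $C'\lesssim(1+k/d)\log\eta^{-1}$.*

**Lemma 3.** *Let $\nu,\nu'$ be laws on $\mathbb R^{D'}$ with denoisers $m,m'$. Suppose $\mathsf{TV}(\nu_s,\nu'_s)\le\zeta^4$, where $\zeta\le1/(4\sqrt{D'})$. Then for $t\ge2s$ and $z\ge\zeta\sqrt t$,*
$$\nu'_t\big(\|\hat m_t-m'_t\|>2z\big)\le e(t)/z^2+7\zeta .$$

We now define the encoder for DDPM. Let $G=P^{c_1}$, where $c_1$ is a large absolute integer, and set
$$B=P^3,\quad R=N^5,\quad g=\varepsilon^3/2,\quad b=\varepsilon^5/204,\quad \ell=\lceil50\log P/(bg)\rceil .$$

Let $\rho$ be the standard Gaussian on $\mathbb R^d$ conditioned on $\max_i|u_i|\le\sqrt{40\log P}$. Split the range of each $|u_i|$ into $P^{75}$ equally likely intervals. This partitions the support of $\rho$ into $R$ symmetric sets of equal mass, called *sites*. Let $\rho_r$ be $\rho$ conditioned on site $r$.

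For every site $r$ and label $a$, draw independently $E_{r,a}\sim\mathrm{Exp}(1)$ and a uniform $\xi_{r,a}\in\{\pm1\}^\ell$. Set $T_{r,a}=\min(1/E_{r,a},N^3)$. Then $\kappa_a$ is the following mixture on $\mathbb R^d\times\mathbb R^\ell$, whose two factors we call the $U$-block and the $V$-block.

| State | Probability | $U$-block | $V$-block |
|---|---|---|---|
| wide | $1/2$ | $\mathcal N(0,2G^{11}I)$ | $0$ |
| idle | $1/4$ | $G^4U$, $U\sim\rho$ | $0$ |
| loud at $r$ | $T_{r,a}/(RB)$ | $G^4U$, $U\sim\rho_r$ | $GB\,\xi_{r,a}$ |
| quiet at $r$ | $T_{r,a}/(RB)$ | $G^4U$, $U\sim\rho_r$ | $Gb\,\xi_{r,a}$ |
| null | the remainder | $0$ | $0$ |

This is well defined when $R^{-1}\sum_rT_{r,a}\le B/8$. We call such labels *admissible* and set $\kappa_a=\delta_0$ for the others. The schedule is
$$t_0=G^{14},\qquad t_1=G^4,\qquad t_2=G^2,\qquad t_3=\delta. \tag{2}$$

The three steps work as follows.

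1. The wide state makes the denoiser turn the initial noise into a uniformly random site $r$.
2. The loud states make the denoiser output a sketch of the weights $w_aT_{r,a}$. Up to truncation, the label with the largest weight has law exactly $w$.
3. Given this sketch, the posterior concentrates on the quiet state of that label, and the denoiser returns its cube.

The idle state places data along the sampler's route, so that an $L^2$ guarantee applies there.

## 4 Main Results

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. There is a random lift with $k\le d+c_\varepsilon L$, whose law depends only on $(d,D,C,\delta,\varepsilon)$, such that the following holds for every $(d,C)$-regular $\mu$.*

*(i) After shifting and rescaling, $\Phi_\#\mu$ is $(d,c_\varepsilon L^2)$-regular.*

*(ii) With probability at least $1-\varepsilon$ over $\Phi$, for every estimate with $\varepsilon_{score}\le e^{-c_\varepsilon L}$, the three-step DDPM (1)–(2) satisfies*
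$$\mathsf{KL}(\mu_\delta\,\|\,\hat\mu)\le\varepsilon .$$

The lift is drawn once and reused for every sample. The required score accuracy is inverse polynomial in $D$, $1/\delta$ and $e^C$, with an exponent depending on $\varepsilon$. A sampler that may inspect the lift needs much less.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$ and $\mathcal E\le1/c_\varepsilon$. There is a random lift with $k\le c_\varepsilon dL$, depending on the same parameters and satisfying (i), and a sampler that knows $M$ and $\Phi$ and makes*
$$K\le c_\varepsilon(1+\mathcal E\,dL)$$
*non-adaptive queries, with the following property. For every $(d,C)$-regular $\mu$, with probability at least $1-\varepsilon$ over $\Phi$, every estimate with integrated error at most $\mathcal E$ gives $\mathsf{TV}(\mu_\delta,\hat\mu)\le\varepsilon$.*

Here knowing $\Phi$ includes knowing the grid and tables that define it.

**Remark.** If the features may be drawn afresh for each data point, one can use $\nu^\circ$ directly. The sampling guarantees then need only $\|X\|\le1$ and the bound on the number of labels. They therefore hold for every law on the unit ball of $\mathbb R^d$. After rescaling, this includes the codebooks behind the $\sqrt d$ query bound of Xun and Price and the $d^{1/3}$ round bound of Kou and Wang.

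**Tightness over all embeddings.** The linear term of Theorem 2 cannot be removed on any manifold.

**Theorem 3.** *There are absolute constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, let $M$ carry a $(d,C)$-regular law, and let $\delta\le ce^{-2C}/d$ and $\mathcal E>0$. Take any random bounded measurable map $\Phi$ from $M$ to a Euclidean space of any dimension. Take any sampler that knows $M$ and $\Phi$ and makes at most $c\,\mathcal Ed$ queries. Then there is a $(d,C+O(\log d))$-regular $\mu$ on $M$ such that, with probability at least $3/4$ over $\Phi$, some estimate with integrated error at most $\mathcal E$ gives $\mathsf{TV}(\mu_\delta,\hat\mu)\ge1/3$.*

Thus, at a fixed small tolerance and in the parameter range of these theorems, the query complexity under the best embedding is $\tilde\Theta(1+\mathcal Ed)$. Theorems 2 and 3 are proved in Appendices A and B.

## 5 Proof of Theorem 1

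Lemmas are proved in Appendix C. It suffices to obtain the bound $11\varepsilon$ for $\varepsilon\le1/100$.

Let $\Lambda=51\varepsilon^{-3}$. Since $\ell\le c_\varepsilon\log P$, we can choose $\zeta=P^{-c_\varepsilon}$, with an integer exponent, such that $8\zeta\le G^{-8}e^{-\Lambda\ell/2}$. The encoder has second moment at most $G^{12}$, so Lemma 2 applies with $\eta=\zeta^5$. This gives the lift and part (i).

From $\mathbb P(T_{r,a}>x)\le1/x$ we get $\mathbb ET_{r,a}\le1+3\log N\le P^2$ and $\mathbb ET_{r,a}^2\le2N^3$. By Chebyshev's inequality, a label is inadmissible with probability at most $2N^{-2}$. So with probability $1-O(1/P)$, at most $N$ labels occur on $M$, all are admissible, and $\mathsf{TV}(\nu_1,\nu_1^\circ)\le\zeta^4$. Lemmas 4 and 5 concern this event.

Suppose $\varepsilon_{score}^2\le\zeta G^{-16}$. Since $\gamma_i\ge1$, we have $e(t_i)\le t_0\varepsilon_{score}^2\le\zeta G^{-2}$. Lemma 3 with $z=1/G$ gives
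$$\nu^\circ_{t_i}\big(\|\hat m_{t_i}-m^\circ_{t_i}\|>2/G\big)\le G^{-1}e^{-\Lambda\ell/2},\qquad i=0,1,2. \tag{3}$$

For a site $r$, which we sometimes omit from the notation, define
$$W_a=w_aT_{r,a},\qquad S_r=\sum_aW_a\xi_{r,a},\qquad\beta_r=\frac{1+b/B}{1/4+2\sum_aW_a/B}.$$

**Lemma 4.** *The law of $Y_2$ is within $O(P^{-10})$ in total variation of the law of*
$$Y_2^\circ=(0,\ G^4U,\ G\beta_rS_r)+GZ,$$
*where $U\sim\rho$ and $r$ is the site of $U$.*

Write the $V$-block of $Y_2^\circ$ as $Gv$, so that $v=\beta_rS_r+Z^V$. The unnormalized posterior weight of the quiet state of label $a$ is essentially
$$Q_a=B^{-1}W_a\exp\big(b\langle v,\xi_{r,a}\rangle-b^2\ell/2\big).$$
We say that *$a$ wins* if
$$\sum_cW_c\le B/4,\qquad\|v\|^2\le\Lambda\ell,\qquad Q_a\ge P^{20}\Big(1+\sum_{c\ne a}Q_c\Big).$$
At most one label wins. The next two lemmas say that the last step returns the winner, and that the winner has the right law.

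**Lemma 5.** *Outside an event of probability $O(P^{-10})$, if $a$ wins, then the first $D$ coordinates of $\hat m_{t_2}(Y_2^\circ)$ are within $O(P^{-10})$ of every point of cube $a$.*

**Lemma 6.** *Fix the grid and a site. If $w_a\ge N^{-2}$, then $a$ wins with probability at least $(1-8\varepsilon)w_a$ over $(E_{r,c},\xi_{r,c})_c$ and $Z^V$.*

Let $q_a$ be the probability that $a$ wins, given the tables. Since $r$ is uniform, $q_a$ is an average of $R$ i.i.d. variables in $[0,1]$. Hence $\mathbb E\sum_a|q_a-\mathbb Eq_a|\le N/\sqrt R=N^{-3/2}$. Labels with $w_a<N^{-2}$ have total mass at most $1/N$. By Lemma 6 and Markov's inequality, with probability at least $1-N^{-1/2}$,
$$\sum_a\big((1-8\varepsilon)w_a-q_a\big)_+\le2/N .$$

Given $Y_2$, the output is Gaussian with covariance $\delta(1-\delta/t_2)I$. Off a negligible event, the second term of (1) moves its mean by at most $2P/G$. So in the situation of Lemma 5, this Gaussian is within $O(P^{-9})$ in total variation of $\mu(\cdot\mid a)*\mathcal N(0,\delta I)$. Combining this with Lemma 4,
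$$\int\big((1-8\varepsilon)\mu_\delta-\hat\mu\big)_+\le P^{-8}. \tag{4}$$

It remains to pass to KL. By (4), the set $F=\{\hat\mu<(1-9\varepsilon)\mu_\delta\}$ has $\mu_\delta(F)\le P^{-7}$. With probability at least $1/2$, the final Gaussian has mean of norm at most $2$. Therefore
$$\hat\mu(y)\ge\tfrac12(2\pi\delta)^{-D/2}e^{-(\|y\|+2)^2/\delta},\qquad\text{so}\qquad\log\frac{\mu_\delta(y)}{\hat\mu(y)}\le1+\frac{(\|y\|+2)^2}{\delta}.$$
The last expression has $L^2(\mu_\delta)$ norm $O(P)$. By Cauchy–Schwarz on $F$,
$$\mathsf{KL}(\mu_\delta\,\|\,\hat\mu)\le-\log(1-9\varepsilon)+O(P^{-5/2})\le11\varepsilon.\qquad\square$$

## 6 Conclusion & Future Work

The two terms of the optimal rate $\sqrt d+\mathcal Ed$ have different origins. The first depends on how the manifold is embedded, and a data-independent folding removes it even for DDPM. The second persists under every embedding.

We leave open whether DDPM itself can attain the rate of Theorem 2. It would also be interesting to find classes of distributions for which a useful lift has an efficiently computable denoiser.

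## A Proof of Theorem 2

It suffices to obtain error and failure probability $O(\sqrt\varepsilon)$ for small $\varepsilon$, assuming $\mathcal E\le\varepsilon^{11}$.

**The encoder.** Put $n=\log N$, $t_*=\varepsilon^{-3}$, $k=\lceil60t_*n\rceil$ and $\alpha=\varepsilon^5$. Let $j$ range over the integers in $(N^5,N^{31}]$, and let $H=\sum_j1/j\in[25n,26n]$. Draw independent codewords $\xi_{a,j}\sim\mathcal N(0,I_k)$. On label $a$, the encoder outputs $G\xi_{a,j}$ with probability $\alpha/(jH)$, and a fresh $GZ$ with probability $1-\alpha$.

Apply Lemma 2 with $\eta=G^{-3}$, which gives (i). Let $\nu'$ be $\nu^\circ$ with its first $D$ coordinates set to zero, and let $\zeta=P^{-5}$. With probability $1-O(1/P)$:

- at most $N$ labels occur on $M$;
- their codewords are pairwise at least $\sqrt k$ apart, since $\mathbb P(\chi^2_k\le k/2)\le e^{-k/16}\le N^{-65}$;
- $\mathsf{TV}(\nu_{G^2},\nu'_{G^2})\le\mathsf{TV}(\nu_1,\nu_1^\circ)+1/G\le\zeta^4$.

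From now on we measure lengths in units of $G$.

**The sampler.** Set
$$\theta=\varepsilon^{-9}\max(\mathcal E,1/H),\qquad\lambda=\frac{\alpha}{\theta H},\qquad K=\lceil\lambda^{-1}\log\varepsilon^{-1}\rceil .$$
Then $\theta\le\varepsilon^2$, $P^{-3}\le\lambda\le\varepsilon^7$, and $K\le c_\varepsilon(1+\mathcal EdL)$.

Each of $K$ independent trials draws $t$ with density $1/(t\log2)$ on $[t_*,2t_*]$, draws $y\sim\mathcal N(0,(1+t)I_k)$, and queries $\hat m_t$ at $(\sqrt tZ,y)$. Let $\Pi$ project the feature block onto $y^\perp$. If $\|\Pi\hat m\|\ge\theta\sqrt k$, the trial returns the label of the codeword nearest to $\sqrt k\,\Pi\hat m/\|\Pi\hat m\|$, among labels occurring on $M$. The sampler outputs the center of the first returned cube plus $\sqrt\delta Z$, or zero if no trial returns a label.

**One trial.** Write $i=(a,j)$, $g_i=\Pi\xi_i$, $J(\xi)=\phi_t(y-\xi)/\phi_{1+t}(y)$ and $W_i=\alpha w_aJ(\xi_i)/(jH)$. The Gaussian component has posterior mean parallel to $y$, so the denoiser of $\nu'$ satisfies
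$$\Pi m'=\frac{\sum_iW_ig_i}{1-\alpha+\sum_iW_i}.$$

Tilting the law of $(t,y,\xi)$ by $J$ gives the law $\tilde{\mathbb P}$ under which $y=\xi+\sqrt tZ$. Call $\xi$ *typical* if
$$\big|\|\Pi\xi\|-\sqrt k\big|\le\varepsilon\sqrt k,\qquad\|\xi-\Pi\xi\|\le\varepsilon\sqrt k,\qquad N^9\le J(\xi)\le N^{31}.$$
Under $\tilde{\mathbb P}$, we have $\xi\mid t,y\sim\mathcal N(\frac y{1+t},\frac t{1+t}I)$. Given $t$, the variable $\log J$ has mean $\frac k2\log(1+1/t)\in[12n,30n+1]$ and variance at most $2k$. So $\xi$ is typical with $\tilde{\mathbb P}$-probability at least $1-\varepsilon^4$ once $P_0$ is large.

For $u,x>0$ we have $\#\{j:u/j\ge x\}\le u/x$ and $\sum_j(u/j)^2\mathbf 1\{u/j<x\}\le2ux$. The codewords are identically distributed. Hence, for any property $F$ of a codeword,
$$\mathbb E\,\#\{i:W_i\ge x,\ \xi_i\in F\}\le\frac{\alpha\,\tilde{\mathbb P}(F)}{Hx},\qquad\mathbb E\sum_{i:W_i<x}W_i^2\|g_i\|^2\le\frac{2\alpha xk}H. \tag{5}$$
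Both bounds also hold conditionally on $(t,y)$.

Call $i$ *large* if $W_i\ge\varepsilon^3\theta$, and let $A$ count the large indices. Each of the following bad events has probability $O(\varepsilon\lambda)$.

1. *$A\ge2$.* By (5) and conditional independence, $\mathbb EA(A-1)\le\lambda^2\varepsilon^{-6}\le\varepsilon\lambda$.
2. *The sum of $W_ig_i$ over indices that are not large has norm above $\varepsilon\theta\sqrt k$.* Given $(t,y)$, the terms are independent. They are centered because $g_i\mapsto-g_i$ preserves $W_i$. Apply (5) and Chebyshev's inequality.
3. *Some large index has an atypical codeword, or some $W_i$ exceeds $\varepsilon/2$.* Apply (5) and $\theta\le\varepsilon^2$.
4. *Some $i$ is large and $\sum_{i'\ne i}W_{i'}>\varepsilon/2$.* By conditional independence, this has probability at most $\lambda\varepsilon^{-3}\cdot2\alpha/\varepsilon$.
5. *$\|\hat m-m'\|>\varepsilon\theta\sqrt k$.* The query has density at most $2\nu'_t$, and $\mathbb E_te(t)\le6t_*\mathcal E$. Lemma 3 bounds the probability by $\mathcal E/(\varepsilon^2\theta^2n)+14\zeta$. This holds for every lift with the three properties listed above and every allowed estimate.

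Suppose no bad event occurs. If $A=0$, the trial returns nothing. If $i$ is the only large index, then $\Pi\hat m$ is within $3\varepsilon\theta\sqrt k$ of $W_ig_i/s$ for some $s\in[1-\varepsilon,1+\varepsilon]$. So the trial returns a label when $W_i\ge(1+6\varepsilon)\theta$, and nothing when $W_i<(1-6\varepsilon)\theta$. Whenever it returns a label, the normalized answer is within $8\varepsilon\sqrt k$ of $\xi_i$, so the label is that of $i$.

**The law of the label.** Given the lift, let $q_a$ be the probability that a trial returns $a$, and let
$$q_a^\pm=\sum_j\mathbb P_{t,y}\big(W_{a,j}\ge(1\pm6\varepsilon)\theta\big).$$
The inequalities $q_a^+\le q_a\le q_a^-$ hold up to errors whose sum over $a$ is at most $2\,\mathbb P(\text{bad})+\mathbb EA(A-1)$, computed given the lift.

The count behind (5) gives $\mathbb Eq_a^\pm\le\lambda w_a/(1\pm6\varepsilon)$. If $w_a\ge N^{-2}$ and $\xi$ is typical, then $u=\lambda w_aJ(\xi)/(1\pm6\varepsilon)$ lies in $[N^6,N^{31}]$. The number of indices $j\le u$ is then $\lfloor u\rfloor-N^5\ge(1-\varepsilon)u$. So $\mathbb Eq_a^\pm=(1+O(\varepsilon))\lambda w_a$ for these labels, and the others have total mass at most $1/N$.

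The summands of $q_a^\pm$ are independent. Each is at most $2\lambda w_aN^{-5}$, by Markov's inequality in $y$. Thus $q_a^\pm$ has standard deviation at most $2\lambda w_aN^{-5/2}$, and $\mathbb E\sum_a|q_a^\pm-\lambda w_a|=O(\varepsilon\lambda)$.

By Markov's inequality, with probability $1-O(\sqrt\varepsilon)$ over the lift, every allowed estimate gives $\sum_a|q_a-\lambda w_a|=O(\sqrt\varepsilon\lambda)$. Then some trial returns a label with probability $1-O(\sqrt\varepsilon)$, and the first such label has law within $O(\sqrt\varepsilon)$ of $w$. Replacing a point by the center of its cube costs at most $P^{-9}$ in total variation. $\square$

## B Proof of Theorem 3

**The hard family.** Let $\Delta=e^{-C}/32$. By the volume bounds (6) below, a maximal $\Delta$-separated subset of $M$ has at least $2^d$ points. Choose $2^d$ of them and call them $x_a$. Let
$$\mu^a=0.99\,\mathrm{Unif}\big(M\cap B(x_a,\Delta/4)\big)+0.01\,\mathrm{Unif}(M).$$
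By (6), every mixture of the $\mu^a$ is $(d,C+O(\log d))$-regular. *Decode* a point of $\mathbb R^D$ to the index of the nearest $x_a$. A draw from $\mu^a_\delta$ is decoded wrongly with probability at most $0.01+2^de^{-\Delta^2/(32\delta)}\le0.02$.

Let $n=\lfloor d/4\rfloor$. Draw independent variables $\chi_a$, equal to $2^h$ with probability $2^{-h}/n$ for each integer $n<h\le2n$, and zero otherwise. Then
$$\mathbb E\chi_a=1,\qquad\mathbb P(\chi_a\ge x)\le\frac2{nx},\qquad\mathbb E\big[\chi_a^2\mathbf 1\{\chi_a<x\}\big]\le\frac{2x}n .$$
Take $\mu\propto\sum_a(1+\chi_a)\mu^a$ and $S=\{a:\chi_a>0\}$. The average of the $\chi_a$ has variance at most $2^{1-d/2}$. So with probability at least $0.99$, the law $\mu_\delta$ gives mass at least $0.48$ to points decoded into $S$.

**The estimate.** Fix $\Phi$. As a reference model, let $A$ be a uniform index, $X\sim\mu^A$ and $Y_t=\Phi(X)+\sqrt tZ$. At a query $(t,y)$, let $p^0$ be the density of $Y_t$, $m^0$ its denoiser, $\pi_a$ the posterior probability of $a$, and $m^a$ the denoiser given $A=a$. Put $\Gamma=\sum_a(1+\chi_a)\pi_a\ge1$. The true law satisfies
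$$\nu_t\le\Gamma p^0,\qquad m=\Gamma^{-1}\sum_a(1+\chi_a)\pi_am^a .$$
Let $\theta=\mathcal E/1200$, $\chi_a'=\chi_a\mathbf 1\{\chi_a\pi_a<\theta\}$ and $\beta_a=\mathbb E\chi'_a\in[0,1]$. Define
$$\tilde m=\frac{\sum_a(1+\beta_a)\pi_am^a}{\sum_a(1+\beta_a)\pi_a},$$
which does not depend on $\chi$. Call the query *informative* if $\max_a\chi_a\pi_a\ge\theta$. Set $\hat m=m$ at informative queries and $\hat m=\tilde m$ elsewhere.

**Its accuracy.** At a query that is not informative,
$$\Gamma(m-\tilde m)=\sum_a(\chi'_a-\beta_a)\pi_a(m^a-\tilde m).$$
The right side is a sum of independent centered terms. Since $\Gamma\ge1$,
$$\mathbb E_\chi\big[\nu_t\|\hat m-m\|^2\big]\le\frac{2\theta}np^0\sum_a\pi_a\|m^a-\tilde m\|^2\le\frac{4\theta}np^0\sum_a\pi_a\|m^a-m^0\|^2 .$$
The last step uses that $\tilde m$ minimizes $z\mapsto\sum_a(1+\beta_a)\pi_a\|m^a-z\|^2$.

The I-MMSE identity (Guo et al., 2005) states that $-\frac d{dt}I(\Phi(X);Y_t)$ equals the minimum mean square error for $\Phi(X)$ divided by $2t^2$. Subtracting the same identity conditioned on $A$ gives
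$$-\frac d{dt}I(A;Y_t)=\frac1{2t^2}\mathbb E\|m^A-m^0\|^2 .$$
As $0\le I(A;Y_t)\le d\log2$, the expected integrated error is at most $4\theta d\log2/n\le12\theta$, whatever $\Phi$ is. So the error is at most $\mathcal E$ with probability at least $0.99$.

**Failure of the sampler.** Run the sampler with $\tilde m$. Its queries and output are independent of $\chi$. Each query is informative with probability at most $\sum_a2\pi_a/(n\theta)=2/(n\theta)$, and the output is decoded into $S$ with probability at most $2^{-n}$. If no query is informative, the run with $\hat m$ is identical.

Hence, for small $c$ and large $d_0$, the actual output is decoded into $S$ with probability at most $0.011$. By Markov's inequality, with probability at least $0.9$ over $(\chi,\Phi)$, the law $\hat\mu$ gives this event mass at most $0.11$. Altogether, with probability at least $0.88$ the estimate is accurate and $\mathsf{TV}(\mu_\delta,\hat\mu)\ge0.37$. Fubini's theorem gives a fixed $\chi$ as required. $\square$

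## C Proofs of Lemmas

We use two standard facts. First, if $M$ has reach at least $\tau$, then for $x\in M$ and $s\le\tau/4$,
$$2^{-d}\omega_ds^d\le\operatorname{Vol}(M\cap B(x,s))\le2^d\omega_ds^d, \tag{6}$$
where $\omega_d\in[(2/\sqrt d)^d,2^d]$ is the volume of the unit $d$-ball (Niyogi et al., 2008; Aamari and Levrard, 2018). Second, the reach is at least $\tau$ if and only if $\operatorname{dist}(x'-x,T_xM)\le\|x'-x\|^2/(2\tau)$ for all $x,x'\in M$ (Federer, 1959, Theorem 4.18).

**Proof of Lemma 1.** By (6) and a packing argument, $M$ is covered by at most $(2\sqrt d\,e^CD/h)^d\le(P^3/h)^d$ balls of radius $h/D$. Each meets at most $(1+2/D)^D<8$ cubes in expectation. A cube meeting $M$ lies in a ball of radius $h\sqrt D$ centered on $M$. Its mass is therefore at most $(4e^Ch\sqrt D)^d\le(P^2h)^d$. $\square$

**Proof of Lemma 2.** Refine the grid to cubes $Q$ of side $h=\eta^j$, where $j=\lceil7+4k/d\rceil$. Given the encoder, draw $\psi_Q\sim\kappa_{a(Q)}$ independently, and replace it by zero if its norm exceeds $1/\eta$. Let $\varphi_Q$ be a product of smooth cutoffs, supported in $Q$ and equal to one at distance at least $\eta^2h$ from $\partial Q$. Set $\Psi=\sum_Q\varphi_Q\psi_Q$. Then $\Psi$ and its first two derivatives are bounded by some $A\ge2$ with $\log A\lesssim j\log\eta^{-1}$.

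Replacing each cutoff by the indicator of its cube costs at most $2D\eta^2\le\eta$ in expected total variation. The truncation costs at most $\eta$. Next, in both laws, round $x$ to the center of its cube in the refinement of side $\eta^2$, and round $\psi$ to $\eta^2\mathbb Z^k$. Points move by at most $\eta$, so each smoothed law changes by at most $\eta$.

Let $N'$ count the possible rounded values. By Lemma 1, $\mathbb EN'\le\eta^{-3d-4k}$ and $\mu(Q)\le\eta^{(j-1)d}$. Given the grid and the encoder, the rounded $\nu$ is a sum of independent point masses with weights $\mu(Q)$. Its mean is the rounded, truncated $\nu^\circ$. The mass at each value has variance at most $\max_Q\mu(Q)$ times its mean. By Cauchy–Schwarz, the expected total variation between the two is at most $(\eta^{(j-1)d}\,\mathbb EN')^{1/2}\le\eta$. The errors sum to $5\eta$.

Passing to the graph of $\Psi$ multiplies the volume element by a factor in $[1,(1+A)^d]$, and the graph has diameter at most $1+2A$. Let $v$ be the projection of $x'-x$ onto $T_xM$. By Taylor's formula and Federer's criterion,
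$$\|\Phi(x')-\Phi(x)-\nabla\Phi(x)v\|\le\tfrac12\big((1+A)e^C+A\big)\|x'-x\|^2 .$$
Since $\|x'-x\|\le\|\Phi(x')-\Phi(x)\|$, the graph has reach at least $((1+A)e^C+A)^{-1}$. After rescaling, $C'\lesssim C+\log A$. $\square$

**Proof of Lemma 3.** Write $p=\nu_t$, $p'=\nu_t'$ and $A=\sqrt{D'/t}$. Since $\nabla p=\nu_s*\nabla\phi_{t-s}$, and likewise for $p'$,
$$\int|p-p'|\le2\zeta^4,\qquad\int\|\nabla p-\nabla p'\|\le3\zeta^4A .$$
Also $\int\|\nabla p'\|\le A$. So outside a set of $p'$-measure $6\zeta$, we have $|p-p'|\le\zeta^3p'$, $\|\nabla p-\nabla p'\|\le\zeta^3Ap'$ and $\|\nabla p'\|\le Ap'/\zeta$. There,
$$\|m_t-m'_t\|=\frac tp\Big\|\nabla p-\nabla p'-(p-p')\frac{\nabla p'}{p'}\Big\|\le4\zeta^2At\le z .$$
Finally, $\|\hat m_t-m_t\|>z$ on a set of $p'$-measure at most $e(t)/z^2+\zeta^4$. $\square$

In the next two proofs, $O^*(x)$ means at most $P^cx$ for an absolute $c$ independent of $c_1$. We take $c_1$ so large that every $O^*(G^{-1/2})$ term is at most $P^{-10}$, and call errors of size $O(P^{-10})$ *negligible*. The lifted dimension is at most $3P$, so we may assume that all standard Gaussian vectors have norm at most $P$. The law $\rho$ is within $2P^{-19}$ of the standard Gaussian. We call the first $D$ coordinates the $X$-block.

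**Proof of Lemma 4.** *First step.* We have $\|Y_0\|=O^*(G^7)$. Relative to $\phi_{t_0}$, the likelihood of a data point $z$ is $\exp(\langle Y_0,z\rangle/t_0-\|z\|^2/(2t_0))$. Outside the wide state $\|z\|=O^*(G^4)$, so this equals $1+O^*(G^{-3})$. The marginal likelihood of the wide state is also $1+O^*(G^{-3})$, because its variance is $2G^{-3}t_0$. In particular, the law of $Y_0$ is negligibly far from $\nu_{t_0}^\circ$, and (3) applies to it.

The wide state has posterior probability $\frac12+O^*(G^{-3})$. Its $U$-block has posterior mean $2G^{-3}Y_0^U(1+O(G^{-3}))$. In the other states the $U$-block is symmetric, so they contribute $O^*(G)$. Hence
$$m^\circ_{t_0}(Y_0)=(0,\,G^{-3}Y_0^U,\,0)+O^*(G).$$
The noise added in (1) has scale $G^2$. So the law of $Y_1$ is negligibly far from that of $Y_1^\circ=(G^2Z^X,G^4U,G^2Z^V)$ with $U\sim\rho$. The latter is negligibly far from the idle component of $\nu^\circ_{t_1}$, which has weight $1/4$. Thus (3) also applies to $Y_1^\circ$, up to a factor of $4$ and a negligible error.

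*The posterior at a site.* Except with probability $O^*(G^{-1/2})$, the ball of radius $G^{-1/2}$ around $U$ lies in its site $r$ and avoids the origin. Let $t\in\{t_1,t_2\}$ and $\|y-G^4U\|\le P\sqrt t$. Consider the density at $y$ of the noisy $U$-block in each state.

- In the idle state it is some $f(y)\ge\frac12(3P^{20}G^4)^{-d}$.
- In the wide state it is at most $G^{-11d/2}\le f(y)/G$.
- In the null state and at every other site it is at most $e^{-G}\le e^{-G/2}f(y)$.
- Since $f$ is the average over sites, at site $r$ it is $Rf(y)(1+O(e^{-G/2}))$.

Multiply by the prior probabilities and divide by $f(y)$. Up to factors $1+O(e^{-G/2})$, the resulting weights are
$$\text{idle: }\tfrac14,\qquad\text{loud and quiet at }(r,a)\text{: }\tfrac{W_a}B\text{ each},\qquad\text{wide: }\le\tfrac1G,\qquad\text{all others: }\le e^{-G/2}. \tag{7}$$

*Second step.* At $Y_1^\circ$, the $X$- and $V$-blocks multiply these weights by $1+O^*(1/G)$. The posterior mean of the $V$-block is therefore $G\beta_rS_r+O^*(1)$.

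Let $y=G^4U$. In the idle, wide and site-$r$ states, the posterior of the $U$-block is a Gaussian with mean $y+O^*(1)$ and variance at most $G^4$, restricted to a set containing $B(y,G^{7/2})$. Hence
$$m^\circ_{t_1}(Y_1^\circ)=(0,\,G^4U,\,G\beta_rS_r)+O^*(1).$$
The second term of (1) is $O^*(1)$ and the added noise has variance $G^2-1$. The lemma follows by comparing Gaussians. $\square$

**Proof of Lemma 5.** At a point $(x,y,Gv)$, the density of $Y_2^\circ$ is at most $\phi_{t_2}(x)f(y)(2\pi t_2)^{-\ell/2}$. For $\|x\|\le PG$, the idle state contributes at least $\frac18\phi_{t_2}(x)f(y)\phi_{t_2}(Gv)$ to $\nu^\circ_{t_2}$. When some label wins, the ratio of the two is at most $8e^{\Lambda\ell/2}$. So by (3), the probability that a label wins and $\|\hat m_{t_2}-m^\circ_{t_2}\|>2/G$ is negligible.

It remains to compute the posterior when $a$ wins. The $X$-block multiplies the weights (7) by $1+O^*(1/G)$. The $V$-block multiplies the weight of a state with value $Gu$ by $e^{\langle v,u\rangle-\|u\|^2/2}$.

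This turns the quiet weights at site $r$ into the $Q_c$. For loud states the factor is at most one, since $\|v\|\le B\sqrt\ell/2$. For every state it is at most $e^{\Lambda\ell/2}\le e^{G/4}$. Hence all states other than the quiet ones at $r$ have total weight at most one. The posterior therefore gives label $a$ probability $1-O(P^{-20})$. The cube has diameter at most $P^{-10}$, which proves the claim. $\square$

**Proof of Lemma 6.** For $w_c>0$, let $\Gamma_c=E_{r,c}/w_c$. With probability $w_a$, the smallest of these is $\Gamma_a$. Condition on this event. Then $\Gamma_a$ is exponential with rate $1$, each difference $\Gamma_c-\Gamma_a$ is exponential with rate $w_c$, and all are independent.

In particular, $\mathbb E[\Gamma_c^{-2}\mid\Gamma_a]\le w_c/\Gamma_a$ for $c\ne a$. The conditioning makes $T_{r,c}$ stochastically smaller, so $\mathbb E\sum_{c\ne a}W_c\le P^2$. Thus, with probability at least $1-5\varepsilon$,
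$$\varepsilon\le\Gamma_a\le\frac1\varepsilon,\qquad\min_{c\ne a}(\Gamma_c-\Gamma_a)\ge\varepsilon,\qquad\sum_{c\ne a}\Gamma_c^{-2}\le\frac1{\varepsilon^2},\qquad\sum_{c\ne a}W_c\le\frac{P^2}\varepsilon .$$
We always have $W_c\le1/\Gamma_c$. On this event equality holds for $c=a$, because $w_aN^3\ge1/\varepsilon$. It follows that
$$W_a\ge\varepsilon,\qquad\max_{c\ne a}W_c\le W_a-g,\qquad\sum_cW_c^2\le2\varepsilon^{-2},\qquad\sum_cW_c\le B/4 .$$
Hence $\beta_r\in[1,5]$ and $1+\beta_r^2\sum_cW_c^2\le\Sigma:=51\varepsilon^{-2}$.

Fix such weights and write $\langle v,\xi_{r,c}\rangle=\beta_r\ell W_c+z_c$. Given $\xi_{r,c}$, the variable $z_c$ is a weighted sum of independent signs plus a Gaussian, so $\mathbb Ee^{\pm bz_c}\le e^{b^2\ell\Sigma/2}$. Also $\mathbb E\|v\|^2\le\Sigma\ell$. By Markov's inequality, with probability at least $1-3\varepsilon$,
$$\|v\|^2\le\Lambda\ell,\qquad e^{bz_a}\ge\varepsilon e^{-b^2\ell\Sigma/2},\qquad\sum_{c\ne a}W_ce^{bz_c}\le\frac B{4\varepsilon}e^{b^2\ell\Sigma/2}.$$
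Using $W_a\ge g$ and $b\Sigma=g/2$, we conclude that
$$\frac{Q_a}{1+\sum_{c\ne a}Q_c}\ge\frac{\varepsilon^2e^{b\beta_r\ell W_a-b^2\ell\Sigma/2}}{2\varepsilon^{-1}B\,e^{b\beta_r\ell(W_a-g)+b^2\ell\Sigma/2}}\ge\frac{\varepsilon^3}{2B}e^{bg\ell/2}\ge\frac{\varepsilon^3}2P^{22}\ge P^{20}.$$
So $a$ wins with conditional probability at least $1-8\varepsilon$. $\square$
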